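# The Efficiency of Rosenthal's Potential Minimizers in Polynomial Congestion Games of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A state minimizing Rosenthal's potential is a pure Nash equilibrium. The complexity of finding one is known to depend on the *size* of the game (the maximum number of resources in a strategy) and on its symmetry. We ask how these two parameters affect the social cost of such a state, and the price of stability, when latencies are polynomials of maximum degree $d$ with non-negative coefficients. As $d$ grows, both worst-case ratios equal $(2+o(1))\,d/\ln d$ in symmetric games of size two, and we give their exact value for all sufficiently large $d$. They jump to $d+1-o(1)$ in general games of size two and in symmetric games of size three, the first cases in which minimizing the potential is NP-hard. For fixed $d$, general games of size at most $k$ fall short of the unrestricted price of stability by $\Theta(1/k)$, and symmetric games approach the same limit.

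## 1 Introduction

In a congestion game, each of $n$ players selects a subset of $m$ resources and pays, for each selected resource, a latency determined by the number of its users. Rosenthal [15] associated with these games a potential function whose local minima are the pure Nash equilibria. Its global minima have a special role, since they certify the known tight bounds on the *price of stability* [1], the ratio between the social cost of the best equilibrium and that of an optimum.

For affine latencies, Christodoulou and Koutsoupias [10] and Caragiannis *et al.* [7] showed that the price of stability is $1+1/\sqrt3$. Christodoulou and Gairing [8] found its exact value $P_d=d+1-o(1)$ for polynomials of maximum degree $d$. Better guarantees hold under structural assumptions. Fotakis [12] proved that in symmetric network games a potential minimizer is within a factor $\rho_d\sim d/\ln d$ of the optimum, where $\rho_d$ is the non-atomic price of anarchy [16]. Kleer and Schäfer [14] extended this tight bound to a class of polytopal games which includes all singleton games.

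Recently, Bilò, Fanelli, Gourvès, Tsoufis and Vinci [5] classified the problem of minimizing the potential, called Min Potential, by size and symmetry. With non-decreasing latencies, it is polynomial for size one and for symmetric games of size two. It is NP-hard in all other cases.

In this work, we ask whether size and symmetry also govern the *quality* of a potential minimizer. The lower bounds of [8, 10] use strategies of unbounded cardinality, so they do not answer this question. To our knowledge, it has not been considered for any size larger than one.

**Our contribution.** For large degree, the boundary between efficient and inefficient classes turns out to be the tractability boundary of [5], see Table 1.

| | size $=1$ | size $=2$ | size $\ge 3$ |
|---|---|---|---|
| symmetric | $\rho_d\sim d/\ln d$ ([12]) | $\sim 2d/\ln d$ (Theorem 1) | $d+1-o(1)$ † (Theorem 4) |
| general | $\rho_d\sim d/\ln d$ ([14]) | $d+1-o(1)$ † (Theorem 4) | $d+1-o(1)$ † (Theorem 4) |

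*Table 1: The price of stability and the worst-case inefficiency of potential minimizers as $d\to\infty$. A dagger marks the cases in which Min Potential is NP-hard [5].*

For symmetric games of size two, we prove an upper bound of $2\rho_d$ for every $d$. For all sufficiently large $d$, both ratios are exactly

$$\Gamma_d:=\max_{x\in\mathbb N,\ x\ge3}\ \frac{(1+2^{-d})\,x^{d+1}}{(x-2)^{d+1}+x^d+(x-1)^d+2^{-d}x^{d+1}}.$$

For these degrees, the matching algorithm of [5] therefore selects an equilibrium with the best possible worst-case guarantee.

We then fix $d$ and let the size $k$ grow. In general games both ratios equal $P_d-\Theta(1/k)$ (Theorem 5), so no family of bounded size can match the bound of [8], even for affine latencies. The new part here is the upper bound, which uses joint deviations of suitably chosen pairs of players. Finally, the price of stability of symmetric games also tends to $P_d$ (Theorem 8). Symmetry thus brings no worst-case benefit when the size is unrestricted.

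**Further related work.** The price of anarchy behaves differently, since its worst-case value is already reached by singleton games [6, 7, 13]. The price of stability of singleton games with linear latencies is $4/3$ [7]. Lower bounds for general games with quadratic and cubic latencies appear in [4], and weighted games are treated in [9]. The inefficiency of potential minimizers is studied as a measure in its own right in [3].

Our proofs borrow several tools. The decomposition into alternating trails is classical in matching theory; see [2] for convex degree costs with a prescribed number of edges. Enforcing roles through additional resources goes back to [11]. Section 4 starts from the combination of inequalities used in [7, 8], and its lower bound instance is a variant of those in [8, 10].

## 2 Preliminaries

**Mathematical definitions.** We write $[k]=\{1,\dots,k\}$. For an integer $d\ge1$, let

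$$\rho_d:=\max_{u\in[0,1]}\frac1{u^{d+1}+1-u}=\Big(1-d(d+1)^{-\frac{d+1}{d}}\Big)^{-1}\sim\frac d{\ln d}.$$

For integers $x\ge\delta\ge2$ and $q\ge0$, let

$$f_q(x,\delta):=\frac{(x-\delta)^{q+1}+\lceil\delta/2\rceil x^q+\lfloor\delta/2\rfloor(x-1)^q}{x^{q+1}}.$$

This quantity is non-increasing in $q$, and $f_d(x,\delta)\ge 1/(2\rho_d)$. Put $\theta_d:=\min_{x\ge3}f_d(x,2)$. The minimum exists because $f_d(3,2)<1=\lim_{x\to\infty} f_d(x,2)$. Then $\Gamma_d=(1+2^{-d})/(\theta_d+2^{-d})$.

**The model.** A game has a set $N$ of $n$ players, a set $R$ of $m$ resources, and a family $S_i$ of non-empty subsets of $R$, called strategies, for each player $i$. It is *symmetric* if all the $S_i$ coincide. Its *size* is the largest cardinality of a strategy. Resource $r$ has latency $\ell_r(h)=\sum_{q=0}^d\alpha_{r,q}h^q$, with non-negative coefficients that are not all zero.

A *state* $\mathbf s$ assigns a strategy $s_i\in S_i$ to each player, and $n_r(\mathbf s)$ is the resulting number of users (the *congestion*) of $r$. Player $i$ pays $\sum_{r\in s_i}\ell_r(n_r(\mathbf s))$. The *social cost* is $\mathrm{SC}(\mathbf s)=\sum_r n_r(\mathbf s)\ell_r(n_r(\mathbf s))$.

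**Potential function and pure Nash equilibria.** A state is an *equilibrium* if no player can lower her cost by changing strategy. Rosenthal's potential is $\Phi(\mathbf s)=\sum_r\sum_{h=1}^{n_r(\mathbf s)}\ell_r(h)$. A unilateral move changes $\Phi$ and the mover's cost by the same amount, so every minimizer of $\Phi$ is an equilibrium.

**Problem statement.** Consider all games of maximum degree $d$ and size at most $k$. We denote by $\mathrm{PoS}(d,k)$ the supremum of their prices of stability. We denote by $\mathrm{PM}(d,k)$ the supremum of $\mathrm{SC}(\mathbf s)/\mathrm{SC}(\mathbf o)$, where $\mathbf s$ is any minimizer of $\Phi$ and $\mathbf o$ is a minimizer of $\mathrm{SC}$. The superscript "sym" restricts these suprema to symmetric games. Since $\Phi\le\mathrm{SC}\le(d+1)\Phi$, we always have $\mathrm{PoS}\le\mathrm{PM}\le d+1$.

In the upper bound proofs, $\mathbf s$ and $\mathbf o$ keep this meaning, and

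$$x_r:=n_r(\mathbf s),\qquad y_r:=n_r(\mathbf o),\qquad T_r:=(y_r-x_r)\,\ell_r(\max\{x_r,y_r\}).$$

We omit the subscript $r$ when it is clear.

**Fact 1.** *Every resource satisfies $x\ell(x)\le\rho_d\,(y\ell(y)-T)$. If $x\le1$, the factor $\rho_d$ can be dropped.*

*Proof.* The term $y\ell(y)-T$ equals $x\ell(y)$ if $y\ge x$, and $x\ell(x)$ if $y=0$. This covers $x\le 1$. Otherwise, put $u=y/x<1$. For a monomial $h^q$ with $q\le d$, the term equals $x^{q+1}(u^{q+1}+1-u)\ge x^{q+1}/\rho_d$. The claim follows by linearity. ∎

## 3 Efficiency of potential minimizers in games of small size

We begin with the only tractable case of Table 1 beyond singleton games.

**Theorem 1.** *For every $d\ge1$,*
$$\Gamma_d\le\mathrm{PoS}^{\rm sym}(d,2)\le\mathrm{PM}^{\rm sym}(d,2)\le2\rho_d .$$
*For all sufficiently large $d$, we have $\mathrm{PoS}^{\rm sym}(d,2)=\mathrm{PM}^{\rm sym}(d,2)=\Gamma_d$. Moreover, $\Gamma_d\sim2d/\ln d$.*

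*Proof.* The asymptotic estimate follows from the next lemma, proved in Appendix A.1.

**Lemma 2.** *We have $\theta_d\sim\frac{\ln d}{2d}$. For all sufficiently large $d$, we have $f_d(x,\delta)\ge\theta_d$ whenever $x\ge\delta\ge2$.*

*Upper bounds.* As in [5], add a fictitious resource of zero latency to every singleton strategy, so that strategies become edges of a graph on the resources. Draw $n$ red edges for $\mathbf s$ and $n$ blue edges for $\mathbf o$. At each resource $r$, pair $\min\{x_r,y_r\}$ incident red edges with incident blue ones.

Following these pairs splits the edges into alternating trails, open or closed. We ignore the closed ones. The unpaired incidences are the ends of the open trails: $r$ carries $x_r-y_r$ red ends if $x_r>y_r$, and $y_r-x_r$ blue ends if $y_r>x_r$. Call an open trail *red*, *blue* or *mixed* according to the colors of its two ends. There are as many red trails as blue trails.

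To *switch* a trail is to remove its red edges from $\mathbf s$ and insert its blue edges. This lowers the congestion by one at each red end, raises it by one at each blue end, and has no other effect on congestions. The number of edges changes by $-1$ for a red trail, $+1$ for a blue trail and $0$ for a mixed trail. By symmetry, every multiset of $n$ strategies describes a state, so its potential is at least $\Phi(\mathbf s)$.

The *price* of a blue trail with ends $r,r'$ is $\ell_r(y_r)+\ell_{r'}(y_{r'})$. Switching the trail raises the potential by at most its price. Let $Q$ be a blue trail of minimum price $p$. Call a resource $v$ *critical* if some red trail has both ends at $v$ and $2\ell_v(x_v)>p$. Let $K$ be the set of critical resources (empty if there is no blue trail), and put $\delta_v=x_v-y_v\ge2$ for $v\in K$.

**Claim 1.** $\displaystyle\sum_rT_r+\sum_{v\in K}\lfloor\delta_v/2\rfloor\big(\ell_v(x_v)-\ell_v(x_v-1)\big)\ge0.$

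*Proof of Claim 1.* Switching a mixed trail with red end $r$ and blue end $r'$ shows that $\ell_r(x_r)\le\ell_{r'}(y_{r'})$. Now switch $Q$ together with a red trail having ends $r,r'$. If $r\ne r'$, we obtain $\ell_r(x_r)+\ell_{r'}(x_{r'})\le p$. The same inequality holds by definition if $r=r'\notin K$. If $r=r'=v\in K$, we obtain

$$2\ell_v(x_v)\le p+\ell_v(x_v)-\ell_v(x_v-1),$$

and at most $\lfloor\delta_v/2\rfloor$ trails have both ends at $v$. Sum these inequalities over all mixed and red trails, and bound each occurrence of $p$ by the price of a distinct blue trail. The claim follows. ∎

**Claim 2.** $\displaystyle\sum_{r\notin K}x_r\ell_r(x_r+1)-\sum_{v\in K}x_v\ell_v(x_v)\ge0.$

*Proof of Claim 2.* Let $\{v,r\}$ be a red edge with $v\in K$. Switch a red trail with both ends at $v$, and insert one more copy of $\{v,r\}$. The result is a state in which $v$ has lost one user and $r$ has gained one. Hence $\ell_v(x_v)\le\ell_r(x_r+1)$.

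Suppose that $r\in K$. Then we can further switch $Q$ and a red trail with both ends at $r$. Compared with $\mathbf s$, each of $v$ and $r$ has now lost one user, and the potential has changed by at most $p-\ell_v(x_v)-\ell_r(x_r)<0$. This is impossible, so $r\notin K$. Summing $\ell_v(x_v)\le\ell_r(x_r+1)$ over all red edges meeting $K$ proves the claim. ∎

Let $\lambda,\eta\ge0$ satisfy

$$1+2^d\eta\le\lambda,\qquad 1+(3/2)^d\eta\le\lambda/\rho_d,\qquad 1-\eta\le\lambda f_d(x,\delta)\ \text{ for all }x\ge\delta\ge2. \tag{1}$$

Add to $\mathrm{SC}(\mathbf s)$ the left-hand sides of Claims 1 and 2, multiplied by $\lambda$ and $\eta$ respectively. We check that each resource contributes at most $\lambda y\ell(y)$ to this sum, which gives $\mathrm{SC}(\mathbf s)\le\lambda\,\mathrm{SC}(\mathbf o)$.

- For a non-critical resource we need $x\ell(x)+\eta x\ell(x+1)\le\lambda(y\ell(y)-T)$. If $x\le1$, the left-hand side is at most $(1+2^d\eta)x\ell(x)$. If $x\ge2$, it is at most $(1+(3/2)^d\eta)x\ell(x)$. In both cases we conclude by Fact 1 and (1).
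- For a critical resource, the required inequality is linear in $\ell$. For $\ell(h)=h^q$ it reads $1-\eta\le\lambda f_q(x,\delta)$, which follows from $f_q\ge f_d$ and (1).

Conditions (1) always hold for $\lambda=2\rho_d$ and $\eta=0$. For large $d$, take instead $\lambda=\Gamma_d$ and $\eta=(\lambda-1)2^{-d}$. The first condition is an equality. The second holds because its two sides tend to $1$ and $2$. The third follows from $1-\eta=\lambda\theta_d$ and Lemma 2.

*Lower bound.* Fix $x\ge3$ and $\varepsilon>0$. There are $x$ players and resources $v,w,r_1,\dots,r_x$, with

$$\ell_v(h)=h^d,\qquad \ell_w(h)=x^d+(x-1)^d+3\varepsilon,\qquad \ell_{r_j}(h)=\tau_j(h/2)^d,$$

where $\tau_1=x^d+\varepsilon$ and $\tau_j=x^d+2\varepsilon$ for $j\ge2$. The strategies are $\{w\}$, $\{r_1,r_2\}$, and $\{v,r_j\}$ for $j\in[x]$. Consider an equilibrium with $t$ players on $\{r_1,r_2\}$ and $t'$ players on $\{w\}$. The total congestion of $r_1,\dots,r_x$ is $x+t-t'$.

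Suppose that $t'\ge1$. If $t=0$, some $r_j$ is unused, and moving to $\{v,r_j\}$ costs at most $x^d+2^{-d}\tau_j$. If $t\ge1$, then $v$ has at most $x-2$ users and some $r_j$ has at most one, so moving to $\{v,r_j\}$ costs at most $(x-1)^d+\tau_j$. Both amounts are below the latency of $w$. Thus $t'=0$.

Suppose that $t\ge1$, so that some $r_j$ has at least two users. If this is true of $r_1$ or $r_2$, a player on $\{r_1,r_2\}$ gains by replacing that resource with $v$. Otherwise $r_1$ has one user and $j\ge3$, so a player on $\{v,r_j\}$ gains by moving to $\{v,r_1\}$. Thus $t=0$.

Hence, in every equilibrium all players use $v$, and the social cost is at least $(1+2^{-d})x^{d+1}$. Compare this with the state in which $\{w\},\{r_1,r_2\},\{v,r_3\},\dots,\{v,r_x\}$ are each played once. As $\varepsilon\to0$, its social cost tends to $(x-2)^{d+1}+x^d+(x-1)^d+2^{-d}x^{d+1}$. Maximizing the ratio over $x$ gives $\Gamma_d$. ∎

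Taking $x=4$ gives $\Gamma_2\ge80/49>\rho_2$, so the guarantee for singleton games already fails for quadratic latencies.

By [5], Min Potential can be solved in $\mathcal O(n^3m^3)$ time in symmetric games of size two with non-decreasing latencies. This yields the following.

**Corollary 3.** *In a symmetric game of size two and maximum degree $d$, an equilibrium of social cost at most $2\rho_d$ times the optimum can be computed in $\mathcal O(n^3m^3)$ time. For all sufficiently large $d$ the guarantee is $\Gamma_d$, and no rule for selecting an equilibrium has a better one.*

The logarithmic saving disappears if we drop symmetry or allow one more resource per strategy.

**Theorem 4.** *Both $\mathrm{PoS}(d,2)$ and $\mathrm{PoS}^{\rm sym}(d,3)$ are at least $d+1-\mathcal O\big(d^2(3/4)^{d/2}\big)$.*

*Proof.* Take $n$ players and the following resources:

- a resource $v$ of latency $(h/n)^d$;
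- for $0\le i\le n$, a resource $e_i$ of latency $a_ih^d$, where $a_i=2^{-d}(n+1-i)$;
- for $i\in[n]$, a resource $w_i$ of constant latency $\beta_i=((n-i+1)/n)^d$.

Player $i$ chooses between $A_i=\{v,e_i\}$ and $O_i=\{e_{i-1},w_i\}$.

If player $i\ge2$ plays $O_i$ while player $i-1$ plays $A_{i-1}$, then $i$ pays more than $2^da_{i-1}=1+2^da_i$, and she gains by moving to $A_i$. So, in an equilibrium, the set of players using their $O$-strategy is either empty or of the form $[i]$. In the latter case, player $i$ pays $\beta_i+a_{i-1}$ and would pay only $\beta_i+a_i$ on $A_i$. The unique equilibrium is therefore $(A_1,\dots,A_n)$, of social cost at least $n$. The state $(O_1,\dots,O_n)$ costs at most $\frac n{d+1}+1+n(n+1)2^{-d}$.

To obtain a symmetric game of size three, add to both $A_i$ and $O_i$ a resource $z_i$ of latency $Zh^d$, where $Z=4(n+1)(3/4)^d$. Make all $2n$ strategies available to everyone. Suppose that the most congested $z_i$ has $t\ge2$ users. Each of them pays at least $Zt^d$, and some $z_j$ is unused. Resource $e_j$ is then used only by users of $z_{j+1}$, if any. Moving to $A_j\cup\{z_j\}$ thus costs at most

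$$Z+1+a_j(t+1)^d<\tfrac12Zt^d+\tfrac14Zt^d+\tfrac14Zt^d=Zt^d .$$

Hence, in an equilibrium each $z_i$ has exactly one user, and the previous argument applies.

In both games, the price of stability is at least $\big(\frac1{d+1}+\frac1n+5(n+1)(3/4)^d\big)^{-1}$. Choosing $n=\lceil(4/3)^{d/2}\rceil$ completes the proof. ∎

## 4 Efficiency of potential minimizers with fixed degree

In this section $d$ is fixed, and hidden constants may depend on it.

### 4.1 The bound for unrestricted size

Let $D=2^d-1$. For $u\in[0,1]$, put $\gamma(u)=\frac{1-u^{d+1}}{d+1}$ and $\omega(u)=\frac{1-u-\gamma(u)}{D}$. Note that $\omega(u)>0$ for $u<1$. The value found in [8] can be written as

$$P_d=\max_{u\in[0,1]}\frac{1+\omega(u)}{u^{d+1}+\gamma(u)+\omega(u)}. \tag{2}$$

Our proofs use (2) only as the definition of $P_d$. We have $P_1=1+1/\sqrt3$ and $P_2\approx2.361$. The denominator lies between $\frac1{d+1}+\omega(u)$ and $u^{d+1}+1-u$, so $\rho_d<P_d\le d+1$. From now on, set

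$$\lambda=P_d,\qquad\nu=(\lambda-1)/D,\qquad\mu=\lambda-\nu .$$

Then $0<\nu\le1$ and $\mu>0$. Moreover, $\nu\le1/2$ when $d\ge2$.

### 4.2 Characterization of the dependence on the size

**Theorem 5.** *For every $d\ge1$ there are constants $C,C'>0$ such that, for all $k\ge1$,*
$$P_d-\frac{C'}k\ \le\ \mathrm{PoS}(d,k)\ \le\ \mathrm{PM}(d,k)\ \le\ P_d-\frac{P_d-\rho_d}{1+Ck}.$$

*Proof.* Call a state $\mathbf a$ *sequentially dominant* if, for each player $i$, strategy $a_i$ is her unique best response whenever every player $j>i$ plays $a_j$. Such a state is the unique equilibrium. The lower bound is given by the following lemma, proved in Appendix A.2.

**Lemma 6.** *For every $k\ge1$, some game of maximum degree $d$ and size at most $k$ has a sequentially dominant state whose social cost is at least $P_d-\mathcal O(1/k)$ times the optimum.*

For the upper bound, let $F_q(x)=\sum_{h=1}^xh^q$ and

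$$\sigma_q(x,y):=\lambda y^{q+1}-x^{q+1}-\mu\big(F_q(y)-F_q(x)\big)-\nu\big(y(x+1)^q-x^{q+1}\big).$$

Non-negativity of $\sigma_q$ is enough to obtain the bound $P_d$. We need a stronger statement, also proved in Appendix A.2.

**Lemma 7.** *For all integers $x,y\ge0$ and $0\le q\le d$, we have $\sigma_q(x,y)\ge0$. Furthermore, there is $\kappa>0$, depending only on $d$, such that $\sigma_q(x,y)\ge\kappa\max\{x,y\}^q$ whenever $q\in[d]$ and $\max\{x,y\}\ge2$.*

Say that player $i$ *leaves* $r$ if $r\in s_i\setminus o_i$, and *enters* $r$ if $r\in o_i\setminus s_i$. A resource is a *link* if $x_r=y_r=1$ and its users in $\mathbf s$ and $\mathbf o$ are different. It is *heavy* if $M_r:=\max\{x_r,y_r\}\ge2$. For a heavy resource, put $E_r=M_r(\ell_r(M_r+2)-\ell_r(M_r+1))$. Let $\Delta_i\ge0$ be the increase in potential when player $i$ alone moves from $s_i$ to $o_i$. Define

$$L=\sum_{r\text{ link}}(\ell_r(2)-\ell_r(1)),\quad E=\sum_{r\text{ heavy}}E_r,\quad\Delta=\sum_i\Delta_i,\quad X=\lambda\,\mathrm{SC}(\mathbf o)-\mathrm{SC}(\mathbf s).$$

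We show that a small $X$ forces $\Delta$ and $E$ to be small, and then $L$ as well. This in turn pushes the inefficiency of $\mathbf s$ down towards $\rho_d$.

*Step 1: bounding $\Delta+E$.* We have $\Delta=\sum_rU_r$, where, if $z$ players use $r$ in both states,

$$U_r=(y-z)\ell(x+1)-(x-z)\ell(x)\le y\ell(x+1)-x\ell(x). \tag{3}$$

Let $\sigma_r=\sum_q\alpha_{r,q}\sigma_q(x_r,y_r)$. From (3) and $\Phi(\mathbf o)\ge\Phi(\mathbf s)$ we get $\sum_r\sigma_r+\nu\Delta\le X$.

For $M\ge2$, the quantity $M((M+2)^q-(M+1)^q)$ vanishes if $q=0$, and is at most $d2^dM^q$ if $q\in[d]$. Lemma 7 thus gives $\sigma_r\ge0$ for every resource, and $E_r\le d2^d\sigma_r/\kappa$ for heavy ones. With $C_1=\max\{1/\nu,\,d2^d/\kappa\}$, we obtain

$$\Delta+E\le C_1X. \tag{4}$$

*Step 2: bounding $L$.* Call two players *adjacent* if some link is left by one and entered by the other. Since the size is at most $k$, each player has at most $2k$ neighbors. When $i$ and $j$ both move to their strategies in $\mathbf o$, the potential changes by

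$$\Delta_i+\Delta_j+\sum_rJ_r(i,j)\ge0,$$

where

$$J_r(i,j)=\begin{cases}\ell(x)-\ell(x-1)&\text{if both leave }r,\\ \ell(x+2)-\ell(x+1)&\text{if both enter }r,\\ \ell(x)-\ell(x+1)&\text{if one leaves and the other enters }r,\\ 0&\text{otherwise.}\end{cases}$$

Sum this inequality over all adjacent pairs. The links contribute exactly $-L$, and positive terms $J_r$ arise only from heavy resources. The players leaving a heavy resource span at most $kM_r$ adjacent pairs, and so do those entering it. By convexity of $\ell_r$, this resource contributes at most $2kE_r$. Therefore

$$L\le2k(\Delta+E). \tag{5}$$

*Step 3: comparison with $\rho_d$.* For a link, $U_r-T_r=\ell_r(2)-\ell_r(1)$. For a heavy resource, (3) gives

$$U_r-T_r\le\min\{x,y\}\big(\ell(x+1)-\ell(x)\big)\le E_r.$$

For every other resource, $U_r=T_r$. As $\sum_rU_r\ge0$, inequalities (4) and (5) yield $-\sum_rT_r\le L+E\le3kC_1X$. Summing Fact 1 over all resources and setting $C=3\rho_dC_1$, we get

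$$\mathrm{SC}(\mathbf s)\le\rho_d\,\mathrm{SC}(\mathbf o)+Ck\big(P_d\,\mathrm{SC}(\mathbf o)-\mathrm{SC}(\mathbf s)\big).$$

Rearranging gives the upper bound. ∎

### 4.3 Symmetric versus general games

For fixed $d$, the resources $z_i$ used in Theorem 4 are too expensive to preserve the ratio. We make them cheap by letting every player take every role, in different copies of the game.

**Theorem 8.** *For every $d\ge1$, we have $\lim_{k\to\infty}\mathrm{PoS}^{\rm sym}(d,k)=P_d$.*

*Proof.* The upper bound follows from Theorem 5. For the lower bound, take a game $\mathcal G$ from Lemma 6, with $n$ players, a sequentially dominant state $\mathbf a$ and an optimum $\mathbf o$. Fix $\varepsilon>0$ and a large integer $M$, and let $\Pi$ be the set of injections $\phi:[n]\to[M]$.

We build a symmetric game with $M$ players. For each $\phi\in\Pi$ there is a copy $R_\phi$ of the resources of $\mathcal G$, with latencies multiplied by $M/|\Pi|$. For each *tag* $b\in[M]$ there is a resource $z_b$ of latency $\varepsilon h^d$. A strategy is specified by a tag $b$ and a state $\pi$ of $\mathcal G$. It consists of $z_b$ and, for all $\phi$ and $i$ with $\phi(i)=b$, the copy of $\pi_i$ in $R_\phi$. For fixed $i$ and $b$, there are $|\Pi|/M$ such injections.

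Suppose that the most used tag $b$ has $t\ge2$ users, so that some tag $b'$ is unused. Let a player move from $(b,\pi)$ to $(b',\pi)$. On the tag resources she saves $\varepsilon(t^d-1)\ge\varepsilon t^d/2$. For each $i$ and each $\phi$ with $\phi(i)=b$, compare her old cost in $R_\phi$ with her new cost in $R_{\phi'}$, where $\phi'$ is obtained by exchanging the values $b$ and $b'$.

If $b'$ is not in the image of $\phi$, the roles other than $i$ are played by the same players in the two copies, and she is now alone in role $i$. So she pays no more than before.

The remaining injections form a fraction $\frac{n-1}{M-1}$ of those with $\phi(i)=b$. All congestions are at most $nt$, so her total loss on these copies is at most

$$n\,\frac{n-1}{M-1}\;t^d\sum_{r\in R}\ell_r(n).$$

For $M$ large enough, independently of $t$, this is less than $\varepsilon t^d/2$, and the move is improving.

In an equilibrium, each tag therefore has one user, and each copy hosts a state of $\mathcal G$. Changing the component $\pi_i$ affects only the copies in which the player has role $i$. By downward induction on $i$, sequential dominance forces every player to choose $\pi_i=a_i$. So every equilibrium costs $M(\mathrm{SC}(\mathbf a)+\varepsilon)$, while distinct tags with $\pi=\mathbf o$ cost $M(\mathrm{SC}(\mathbf o)+\varepsilon)$. By Lemma 6, this ratio can be made arbitrarily close to $P_d$. Since $\mathrm{PoS}^{\rm sym}(d,k)$ is non-decreasing in $k$, the theorem follows. ∎

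## 5 Conclusion

For polynomial latencies of large degree, the combinations of size and symmetry for which Min Potential is tractable have price of stability $\Theta(d/\ln d)$, and the NP-hard ones have price of stability $d+1-o(1)$. For fixed degree, bounding the size by $k$ improves the general bound by $\Theta(1/k)$.

We have not determined the degree from which the formula $\Gamma_d$ becomes exact. Exact values for small degree and small size also remain open, starting with affine games of size two. Another question is whether the convergence in Theorem 8 has rate $\Theta(1/k)$, as it does without symmetry.

## A Appendix

### A.1 Missing proofs of Section 3

#### Proof of Lemma 2

Writing $a=\delta/x$, we have

$$f_d(x,\delta)\ge(1-a)^{d+1}+\frac a2\Big(1+\big(1-\tfrac a\delta\big)^d\Big), \tag{6}$$

with equality for $\delta=2$. Taking $\delta=2$ and $x=\lfloor2d/\ln d\rfloor$ gives $\theta_d\le(1+o(1))\frac{\ln d}{2d}$.

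Consider any pair with $f_d(x,\delta)\le\theta_d$. The estimates below are uniform over such pairs. By (6), we have $a/2\le\theta_d$, so $a\le(1+o(1))\frac{\ln d}d$. We also have $(1-a)^{d+1}\le\theta_d$, so $a\ge(1-o(1))\frac{\ln d}d$. Applying this to the pair defining $\theta_d$ proves $\theta_d\sim\frac{\ln d}{2d}$.

Suppose that such a pair has $\delta\ge3$. Then (6) gives

$$f_d(x,\delta)\ge(1-a)^{d+1}+\tfrac a2\big(1+d^{-1/3-o(1)}\big).$$

Let $x'=\lfloor2/a\rfloor$, so that $x'\ge3$ for large $d$ and $a\le2/x'\le a(1+\mathcal O(a))$. Then

$$\theta_d\le f_d(x',2)\le(1-a)^{d+1}+\tfrac a2\big(1+d^{-1/2+o(1)}\big).$$

For large $d$, this contradicts $f_d(x,\delta)\le\theta_d$. Hence $\delta=2$, and $x\ge3$ since $a\to0$. So $f_d(x,\delta)=\theta_d$, and no pair has a smaller value. ∎

### A.2 Missing proofs of Section 4

#### Proof of Lemma 6

Let $u^*$ attain the maximum in (2). We have $u^*<1$ because $P_d>1$. Put $y=\lfloor ku^*/(1-u^*)\rfloor$ and $x=y+k$, so that $|y/x-u^*|\le1/k$.

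There is a resource $v$ of latency $h^d$, and there are $y$ players whose only strategy is $\{v\}$. Each further player $i\in[k]$ has two strategies $A_i$ and $O_i$. Strategy $A_i$ contains $v$, and $O_i$ contains a private resource of constant latency $(x-i+1)^d+1$. For every pair $j<i$ in $[k]$, we add a resource of latency $t_ih^d$ to $A_i$ and $O_j$, and a resource of latency $2^dt_ih^d$ to $A_j$ and $O_i$, where

$$t_i=\frac{x^d-(x-i+1)^d}{(4^d-1)(i-1)}.$$

Every strategy has at most $k$ resources.

Fix $i\in[k]$ and assume that all players $j\in[k]$ with $j>i$ play $A_j$. We compare the costs of $A_i$ and $O_i$ on the two resources shared with another player $j$:

- if $j>i$, both cost $2^dt_j$;
- if $j<i$ plays $O_j$, both cost $2^dt_i$;
- if $j<i$ plays $A_j$, they cost $t_i$ and $4^dt_i$, respectively.

If the last case occurs $p$ times, the cost of $O_i$ minus that of $A_i$ is

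$$1+(x-i+1)^d+\frac p{i-1}\big(x^d-(x-i+1)^d\big)-(x-i+1+p)^d,$$

where the term with the fraction is absent for $i=1$. By convexity of $h^d$, this is at least $1$. So the state in which all $k$ players use their $A$-strategies is sequentially dominant.

Let $G=\sum_{h=y+1}^xh^d$. Whether all $k$ players use their $A$-strategies or all use their $O$-strategies, each resource attached to a pair has one user. These resources cost in total

$$W=\sum_{i=2}^k(i-1)(1+2^d)t_i=\frac{kx^d-G}{D}.$$

The ratio between the two social costs is $\frac{x^{d+1}+W}{y^{d+1}+G+k+W}$. We have $G/x^{d+1}=\gamma(u^*)+\mathcal O(1/k)$, $W/x^{d+1}=\omega(u^*)+\mathcal O(1/k)$ and $k/x^{d+1}\le1/k$. Since the denominator in (2) is at least $\frac1{d+1}$, the ratio is at least $P_d-\mathcal O(1/k)$. ∎

#### Proof of Lemma 7

We have $\sigma_0(x,y)=(\lambda-1)x\ge0$, so let $q\ge1$. For $x,y\le1$, direct computation gives

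$$\sigma_q(0,0)=\sigma_q(0,1)=0,\qquad\sigma_q(1,0)=\lambda-1,\qquad\sigma_q(1,1)=\nu(2^d-2^q).$$

*Case 1: $y>x$ and $y\ge2$.* Using $F_q(y)-F_q(x)\le(y-x)y^q$ and $\nu\le1$, we obtain

$$\sigma_q(x,y)\ge\nu y\big(y^q-(x+1)^q\big)+(\lambda-1)xy^q .$$

Both terms are non-negative. The first is at least $\nu y^q$ if $x=0$, and the second is at least $\nu y^q$ if $x\ge1$.

*Case 2: $x\ge y$ and $x\ge2$.* For $u\in[0,1]$, define

$$g_q(u)=\lambda u^{q+1}-1+\frac\mu{q+1}(1-u^{q+1})+\nu(1-u).$$

By (2), we have $g_d=\lambda(u^{d+1}+\gamma+\omega)-(1+\omega)\ge0$. Comparing term by term, $g_q(u)\ge g_d(u^{(q+1)/(d+1)})\ge0$.

Now let $u=y/x$. Convexity of $h^q$ gives the trapezoid bound (also used in [5])

$$F_q(x)-F_q(y)\ge\frac{x^{q+1}-y^{q+1}}{q+1}+\frac{x^q-y^q}2 .$$

Since $x\ge2$, we also have $x((1+1/x)^q-1)\le2((3/2)^q-1)$ and $xg_q(u)\ge2g_q(u)$. It follows that $\sigma_q(x,y)\ge x^qH_q(u)$, where

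$$H_q(u)=2g_q(u)+\frac\mu2(1-u^q)-2\nu\big((3/2)^q-1\big)u .$$

By continuity, it suffices to show that $H_q>0$ on $[0,1]$.

If $d=1$, then $\mu=1$ and $\nu=1/\sqrt3$. Hence $H_1(u)=(2\nu+1)u^2-(3\nu+\frac12)u+2\nu-\frac12$. Its discriminant is $-\nu-\frac1{12}$, so $H_1>0$.

Let $d\ge2$. From $g_q(0)\ge0$ we get $\frac\mu{q+1}\ge1-\nu$, and thus $g_q(u)\ge\nu(2^du^{q+1}-u)$. From $\nu\le\frac12$ we get $\mu=1-2\nu+2^d\nu\ge2^d\nu$. Therefore

$$\frac{H_q(u)}{2^{d-1}\nu}\ge4u^{q+1}+1-u^q-4\cdot2^{-d}(3/2)^qu .$$

For $q=1$, the right-hand side is at least $4u^2-\frac52u+1>0$. For $q\ge2$, put $b=(3/4)^q$. The right-hand side is then at least

$$1-b+(4u-1)(u^q-b).$$

The product is negative only for $\frac14<u<\frac34$. In that range, $b-u^q\le q(3/4)^{q-1}(\frac34-u)$ and $(4u-1)(\frac34-u)\le\frac14$, so the product is at least $-qb/3$. Finally, $(1+q/3)(3/4)^q$ is decreasing for integers $q\ge2$ and equals $15/16$ at $q=2$. The expression is thus at least $1/16$, which completes the proof. ∎
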